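# Importance Sampling for Random Sums with Regularly Varying Tails: Sharp Conditions on the Number of Summands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dupuis, Leder and Wang constructed a nearly asymptotically optimal importance sampling scheme for the tail of a sum of $N$ non-negative iid variables with regularly varying tails of index $\alpha$, where $N$ is independent of the summands. They assumed an exponential moment for $N$, changed the scheme above a cutoff, and left open whether the cutoff is needed. We show that it is not, and determine how far the assumption on $N$ can be relaxed. A finite mean is enough when $\alpha<1$. When $\alpha>1$ we give a necessary and sufficient condition for bounded relative error, whose critical moment exponent is $2\alpha-1/\min(\alpha,2)$. For $\alpha>1$ we also treat all schemes that draw the count from a law independent of the threshold and then apply an unbiased estimator for that count. In this class near optimality has critical exponent $\alpha$, while exact asymptotic optimality has critical exponent $2\alpha-1$. Finally, for $\alpha>1$ and geometric $N$ in heavy traffic, we compute the polynomial growth rate of the scheme's relative second moment.

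## 1 Introduction

Let $S_n=X_1+\cdots+X_n$, where the $X_i$ are non-negative and iid, and their tail $\bar F$ is regularly varying with index $-\alpha<0$. Consider Monte Carlo estimation of
$$\rho_b\doteq P(S_N>b),$$
where the count $N$ is independent of the summands. The number of copies of an unbiased estimator $Z_b$ needed for a given relative accuracy is governed by $E[Z_b^2]/\rho_b^2\ge1$. The estimator has *bounded relative error* if this ratio stays bounded as $b\to\infty$, and is *asymptotically optimal* if it tends to 1. A family of schemes is *nearly asymptotically optimal* if the upper limit can be brought arbitrarily close to 1.

Dupuis, Leder and Wang [6] obtained such a family. They draw the count from the size-biased law of $N$. Each summand is then drawn either from its original law, or conditionally on covering a fraction $a$ of the remaining distance to $b$. Their bound on the likelihood ratio grows exponentially in the count. They therefore assume $E[z^N]<\infty$ for some $z>1$, and switch to a second value of $a$ when the count exceeds a cutoff. Remark 4.1 of [6] asks whether one value of $a$ would do.

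Later work has sharpened the notion of efficiency and enlarged the class of summands. Hult and Svensson [11] obtain asymptotic optimality for a fixed count by letting $a\to1$; see also Juneja [13] for estimators with vanishing relative error. Blanchet and Li [4] allow all subexponential summands, with a light-tailed count. The conditional Monte Carlo estimator of [1] is studied further in [9]. Its elementary bound $N\bar F(b/N)$ gives bounded relative error when $N$ has a moment of order greater than $2\alpha+2$. A Markov chain method for the reciprocal of the probability appears in [8], and lower bounds for state-independent sampling in [2]. To our knowledge, no necessary and sufficient condition on the count has been published for these schemes.

We give such conditions. For $\alpha>1$ their consequences for moments are listed below. In each line a finite moment of $N$ of higher order is sufficient, and one of lower order is not.

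| Requirement | Critical order |
|---|---|
| The scheme of [6] has bounded relative error, with or without cutoff | $2\alpha-1/\min(\alpha,2)$ |
| Some scheme with a $b$-independent count law is asymptotically optimal | $2\alpha-1$ |
| Some family with $b$-independent count laws is nearly asymptotically optimal | $\alpha$ |

The lower bounds in the last two lines allow any unbiased estimator of $P(S_n>b)$ once the count $n$ is drawn. They do not cover count laws that vary with $b$. The gap between these lines shows that, in contrast with fixed counts, near optimality cannot always be upgraded to optimality.

The first line comes from paths that reach $b$ by ordinary drift just before the summands run out. The scheme expects a large jump by that time, and gives these paths a large likelihood ratio. The term $1/\min(\alpha,2)$ measures the fluctuations of their crossing time.

Section 2 defines the schemes. Section 3 analyzes the scheme of [6] without cutoff and answers the question above for every $\alpha>0$. Section 4 treats general schemes with a fixed count law. Section 5 returns to the geometric counts used in the experiments of [6]. It shows that for $\alpha>1$, in heavy traffic, polynomial growth of the relative error stops only at $\max\{2,1/(1-a)\}$ times the transition point found in [15]. Two random walk estimates are proved in the Appendix.

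## 2 Problem setup

As in [6], we assume that $X_i$ has a density. The count takes values in $\{1,2,\ldots\}$, and we write $s_n\doteq P(N=n)$ and $c\doteq E[N]$. When $\alpha>1$, let $\mu\doteq E[X_1]$. The letter $C$ denotes a finite positive constant that may change between appearances and does not depend on $n$ or $b$. We use Karamata's theorem and Potter's bounds [3, Section 1.5] freely.

The law of $X_1$ is attracted to a stable law of index $\min(\alpha,2)$. Fix a nondecreasing norming sequence of positive integers $w_n$. It is regularly varying with index $1/\min(\alpha,2)$. We take $n\bar F(w_n)\to1$ when $\alpha<2$, and one may take $w_n=\lceil\sqrt n\rceil$ when $\alpha>2$. Stone's local limit theorem [16], [3, Section 8.4] gives
$$\sup_z P(z\le S_n\le z+1)\le C/w_n. \tag{2.1}$$
For $\alpha>1$ it states that
$$\sup_z\big|w_nP(z\le S_n-n\mu\le z+1)-g(z/w_n)\big|\to0, \tag{2.2}$$
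where the stable density $g$ is continuous and positive on $\mathbb R$. We also use the moment bound [12, Lemma 5.2.2]
$$E|S_n-n\mu|^p\le Cw_n^p,\qquad 1<p<\min(\alpha,2). \tag{2.3}$$

### 2.1 The sampling distributions

Set
$$D_k\doteq b-S_{k-1},\qquad \tau\doteq\min\{k:S_k>b\}.$$
For a fixed count $n$, the family of [6] can be parameterized by $a\in(0,1)$ and positive weights $\pi_1,\ldots,\pi_n$ with sum 1. Let $T_k\doteq\pi_k+\cdots+\pi_n$.

Suppose that $b$ has not been crossed before step $k$. If $k<n$, then $X_k$ is conditioned to exceed $aD_k$ with probability $\pi_k/T_k$, and otherwise has its original law. If $k=n$, it is conditioned to exceed $D_n$. After the crossing the original law is used.

On $\{\tau\le n\}$ the likelihood ratio is $L=\ell_1\cdots\ell_\tau$, where
$$\ell_k=\frac{T_k}{T_{k+1}+\pi_kI_{\{X_k>aD_k\}}/\bar F(aD_k)}\quad(k<n),\qquad \ell_n=\bar F(D_n). \tag{2.4}$$
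The estimator $LI_{\{\tau\le n\}}$ has second moment
$$M_n(b)\doteq E[L;\tau\le n].$$
Here and below, expectations involving the walk are under its original law. Proposition 3.1 of [6] states that, for fixed $n$,
$$\lim_{b\to\infty}\frac{M_n(b)}{\bar F(b)^2}=\frac1{\pi_n}+a^{-\alpha}\sum_{k<n}\frac1{\pi_k}. \tag{2.5}$$
With $\theta\doteq a^{\alpha/2}$, the minimizing weights of [6, Lemma 3.5] are
$$\pi_k=\frac1{n-1+\theta}\quad(k<n),\qquad \pi_n=\frac\theta{n-1+\theta}.$$
We call them the *standard weights*. They give the limit $((n-1)/\theta+1)^2$ in (2.5), and satisfy
$$\frac1{\pi_k}\le\frac n\theta,\qquad \frac{\theta n}{n-k+1}\le\frac1{T_k}\le\frac{n}{\theta(n-k+1)}. \tag{2.6}$$

### 2.2 Two-stage estimators

Let $t=(t_n)$ be a probability distribution with $t_n>0$ whenever $s_n>0$. A *two-stage estimator* draws $\tilde N$ from $t$ and, if $\tilde N=n$, returns $Z_b=(s_n/t_n)Y_{n,b}$. Here $Y_{n,b}$ is any unbiased estimator of $P(S_n>b)$, generated independently of $\tilde N$. **In Sections 2–4 the count law $t$ does not depend on $b$.**

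We have $E[Z_b^2]=\sum_n(s_n^2/t_n)E[Y_{n,b}^2]$, with terms where $s_n=0$ omitted. By the Jensen and Cauchy–Schwarz inequalities, for any set $A$ of counts with $t(A)>0$,
$$\sum_{n\in A}\frac{s_n^2}{t_n}E[Y_{n,b}^2]\ \ge\ \sum_{n\in A}\frac{P(S_N>b,N=n)^2}{t_n}\ \ge\ \frac{P(S_N>b,N\in A)^2}{t(A)}. \tag{2.7}$$

**Lemma 2.1** *If a two-stage estimator has bounded relative error, then $c<\infty$ and $\rho_b\sim c\bar F(b)$.*

**Proof.** Apply (2.7) with $A=(K,\infty)$. It shows that
$$\varepsilon_K\doteq\limsup_{b\to\infty}P(N>K\mid S_N>b)$$
tends to 0 as $K\to\infty$. Since $P(S_n>b)\sim n\bar F(b)$ for fixed $n$, Fatou's lemma gives, for large $K$,
$$c\le\liminf_{b\to\infty}\frac{\rho_b}{\bar F(b)}\le\limsup_{b\to\infty}\frac{\rho_b}{\bar F(b)}\le\frac{E[N;N\le K]}{1-\varepsilon_K}.$$
Hence $c<\infty$, and we may let $K\to\infty$. ■

When $c<\infty$, let $t_n^*\doteq ns_n/c$. The *standard scheme* uses $t^*$, the standard weights, and one value of $a$ for all $n$. It is the scheme of [6, Section 4] without cutoff, and satisfies
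$$E[Z_b^2]=\sum_n\frac{cs_n}{n}M_n(b). \tag{2.8}$$

## 3 The standard scheme without a cutoff

Throughout this section $c<\infty$, $a\in(0,1)$ is arbitrary, and $Z_b$ is the estimator of the standard scheme. We ask when
$$\lim_{b\to\infty}\frac{E[Z_b^2]}{\bar F(b)^2}=\Gamma(a)\doteq\sum_n\frac{cs_n}n\Big((n-1)a^{-\alpha/2}+1\Big)^2. \tag{3.1}$$
Note that $\Gamma(a)\le a^{-\alpha}c^2$ and $\liminf\rho_b/\bar F(b)\ge c$. Thus (3.1) for all $a$ implies near asymptotic optimality.

**Theorem 3.1** *(a) If $\alpha<1$, then with the standard weights*
$$\sup_{n\ge1,\ b>0}\frac{M_n(b)}{P(S_n>b)^2}<\infty,$$
*and (3.1) holds for every $N$ with finite mean.*

*(b) If $\alpha=1$, then (3.1) holds whenever $E[N^\gamma]<\infty$ for some $\gamma>1$.*

For $\alpha>1$ the answer depends on how the law of $N$ is spread over windows of length $w_m$. Define
$$U(k)\doteq\sum_{n\ge k}\frac{s_n}{n-k+1},\qquad \Phi(m)\doteq\frac1{w_m}\sum_{k=m}^{m+w_m-1}U(k),\qquad \Lambda\doteq\limsup_{m\to\infty}\frac{\Phi(m)}{\bar F(m)^2}.$$

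**Theorem 3.2** *Let $\alpha>1$. There is a constant $C$, independent of the law of $N$, such that*
$$\Gamma(a)+C^{-1}c\Lambda\ \le\ \limsup_{b\to\infty}\frac{E[Z_b^2]}{\bar F(b)^2}\ \le\ \Gamma(a)+Cc\Lambda. \tag{3.2}$$
*The standard scheme has bounded relative error if and only if $\Lambda<\infty$. The limit (3.1) holds if and only if $\Lambda=0$.*

**Corollary 3.3** *Let $\alpha>1$ and*
$$\psi(n)\doteq\frac{\log(n+1)}{w_n\bar F(n)^2},$$
*which is regularly varying with index $2\alpha-1/\min(\alpha,2)>1$.*

*(a) If $E[\psi(N)]<\infty$, then (3.1) holds.*

*(b) For every non-negative $\varphi$ with $\varphi(n)=o(\psi(n))$, there is a count with $E[N+\varphi(N)]<\infty$ for which the standard scheme has unbounded relative error for every $a$.*

**Remark 3.1** An exponential moment implies all the sufficient conditions above, so the cutoff in [6] can always be removed. A cutoff also cannot repair the examples in Corollary 3.3(b). Changing $a$ for finitely many counts changes (2.8) by only $O(\bar F(b)^2)$. For the tail $(1+x)^{-3/2}$ in Table 2 of [6], the best moment condition is $E[N^{7/3}\log N]<\infty$.

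We first bound the likelihood ratio and then prove the three statements.

### 3.1 Bounds on the likelihood ratio

Call step $k$ *long* if $X_k>aD_k$, and let $\sigma$ be the first long step. The crossing step is long, so $\sigma\le\tau$.

Work on $\{\tau\le n\}$, with arbitrary weights. By (2.4), $\ell_k\le T_k/T_{k+1}$ for $k<\tau$, with equality if step $k$ is not long. At a long step $k\le\tau$,
$$\bar F(D_k)\le\ell_k\le\min\{1,\ T_k\bar F(aD_k)/\pi_k\}.$$
Multiplying these bounds gives
$$L\le\min\left\{\frac1{T_\tau},\ \frac{\bar F(aD_\tau)}{\pi_\tau},\ \frac{\bar F(aD_\sigma)}{\pi_\sigma T_\tau}\right\},\qquad\text{and}\qquad L\ge\frac{\bar F(D_\tau)}{T_\tau}\ \text{ if }\sigma=\tau. \tag{3.3}$$

For the standard weights, put
$$H_n\doteq\max\Big\{1,\ \sup_{j\le n,\ b\ge0}M_j(b)\Big\}.$$

**Lemma 3.4** *For $\delta\in(0,1)$,*
$$M_n(b)\le H\,\bar F(a\delta b)^2\sum_{k=1}^n\frac1{\pi_k}+E[L;\tau\le n,\ D_\sigma<\delta b].$$
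*One may take $H=1/\pi_n$ for arbitrary weights, and $H=H_n$ for the standard weights.*

**Proof.** The event $\{\sigma=k,D_k\ge\delta b\}$ has probability at most $\bar F(a\delta b)$. On it, $\ell_1\cdots\ell_k\le\bar F(a\delta b)/\pi_k$. If $\tau=k$ there are no further factors. If $k<\tau\le n$, their product is at most $T_{k+1}/T_\tau\le1/\pi_n$.

For the standard weights, the numbers $\pi_j/T_{k+1}$, $j>k$, are the standard weights for $n-k$ steps. So on $\{\tau>k\}$ the remaining product times $I_{\{\tau\le n\}}$ has conditional mean $M_{n-k}(D_{k+1})\le H_n$. Summing over $k$ proves both claims. ■

The last term in Lemma 3.4 comes from paths that approach $b$ without a long step. They play the role of the rogue paths of [5], and we control them by the usual truncation method [14]. Given $y>0$, let
$$\nu_n\doteq\#\{i\le n:X_i>y\},\qquad V_n\doteq\sum_{i\le n}X_iI_{\{X_i\le y\}}.$$
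For $k<\sigma$ we have $D_{k+1}=D_k-X_k\ge(1-a)D_k$. Use the equality when $X_k\le y$ and the inequality otherwise. Induction yields
$$D_\sigma\ge(1-a)^{\nu_{\sigma-1}}b-V_{\sigma-1}. \tag{3.4}$$
Also $P(\nu_n\ge j)\le(n\bar F(y))^j$. For $E[V_n]\le A<z$, Chernoff's bound gives
$$P(V_n\ge z)\le(A/z)^{z/y}e^{(z-A)/y}\le(eA/z)^{z/y}. \tag{3.5}$$
The last bound is trivially valid for $A\ge z$ as well.

**Lemma 3.5** *Let $\mu_b\doteq E[\min(X_1,b)]$.*

*(a) For every integer $J\ge1$ there is $\delta\in(0,1)$ such that, for all $n$ and $b>0$,*
$$P(\sigma\le n,D_\sigma<\delta b)\le C(n\mu_b/b)^J.$$

*(b) If $\alpha>1$, there are $\delta\in(0,1)$ and $\kappa\in(0,1/\mu)$ such that*
$$P(\sigma\le\kappa b,D_\sigma<\delta b)=o(\bar F(b)^2).$$

**Proof.** Take $\delta=(1-a)^J/2$. By (3.4), the event $\{\sigma\le n,D_\sigma<\delta b\}$ forces $\nu_n\ge J$ or $V_n\ge\delta b$. For $y\le b$ its probability is therefore at most
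$$(n\bar F(y))^J+\big(en\mu_b/(\delta b)\big)^{\delta b/y}.$$
For (a), take $y=\delta b/J$ and use $\bar F(y)\le\mu_b/y$.

For (b), fix $\beta\in(1/\alpha,1)$ and choose $J$ with $J(\alpha\beta-1)>2\alpha$. Take $y=b^\beta$, $\kappa=\delta/(e^2\mu)$ and $n=\lfloor\kappa b\rfloor$. The first term is $o(\bar F(b)^2)$, and the second is at most $\exp(-\delta b^{1-\beta})$. ■

### 3.2 The case $\alpha\le1$

**Proof of Theorem 3.1.** Choose $p>1$ and $v\in(0,1)$, and put $r=1+p-v>1$. If $\alpha<1$, choose them so that $\alpha r<1$, and set $\varepsilon=0$. If $\alpha=1$, set $\varepsilon=2(r-1)$; this can be any prescribed number in $(0,1)$. We claim that
$$E[L^p;\tau\le n]\le Cn^\varepsilon. \tag{3.6}$$

By (2.6) and (3.3), $L\le C$ if $n\le3$ or $\tau\le n/2$. Otherwise let $\tau=k\in(n/2,n]$. Since $\bar F(az)\le C\bar F(z)$ for all $z\ge0$, the first two bounds in (3.3) give
$$L^p\le Cn^p(n-k+1)^{-v}\bar F(D_k)^{p-v}.$$
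Given $D_k\ge0$, step $k$ crosses with probability $\bar F(D_k)$. By (2.1),
$$E[\bar F(D_k)^r;D_k\ge0]\le R_n\doteq\bar F(w_n)^r+\frac C{w_n}\sum_{j=0}^{w_n}\bar F(j)^r.$$
Summing over $k$ gives $E[L^p;\tau\le n]\le C+Cn^rR_n$. If $\alpha r<1$, Karamata's theorem shows that $R_n\le C\bar F(w_n)^r\le Cn^{-r}$. If $\alpha=1$, then $\sum_j\bar F(j)^r<\infty$, so $n^rR_n\le C(1+n^r/w_n)\le Cn^\varepsilon$. This proves (3.6), and hence $H_n\le Cn^\varepsilon$.

Now apply Lemma 3.5(a) with $J(1-1/p)\ge3$. Hölder's inequality gives
$$E[L;\tau\le n,D_\sigma<\delta b]\le Cn^\varepsilon\min\{1,n\mu_b/b\}^3\le Cn^{2+2\varepsilon}(\mu_b/b)^{2+\varepsilon}.$$
For all $b>0$ we have $(\mu_b/b)^{2+\varepsilon}\le C\bar F(b)^2$. This follows from $\mu_b\le Cb\bar F(b)$ when $\alpha<1$, and from slow variation of $\mu_b$ when $\alpha=1$. Lemma 3.4 now yields
$$M_n(b)\le Cn^{2+2\varepsilon}\bar F(b)^2.$$
Dominated convergence in (2.8) proves (3.1) whenever $E[N^{1+2\varepsilon}]<\infty$.

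For $\alpha<1$ we have shown that $M_n(b)\le C\min\{1,n\bar F(b)\}^2$. The uniform assertion follows because
$$P(S_n>b)\ge1-(1-\bar F(b))^n\ge(1-e^{-1})\min\{1,n\bar F(b)\}.\qquad■$$

### 3.3 The case $\alpha>1$

We need two facts about the crossing time, both proved in the Appendix. The first says that its law is spread over a window of width $w_m$. The second says that, with probability of the same order, the walk arrives close to $b$ without any long step.

**Lemma 3.6** *Let $1<p<\min(\alpha,2)$. Then $P(\tau=k)\le C/w_k$ for all $k\ge1$ and $b\ge0$. For large $b$, with $m=\lceil b/\mu\rceil$,*
$$P(\tau=k)\le\frac C{w_m}\Big(1+\frac{|k-m|}{w_m}\Big)^{-p}\quad(k\le2m),\qquad P(\tau>2m)\le e^{-m/C}.$$

**Lemma 3.7** *Let $\alpha>1$. There is $d>0$ such that, for all large integers $m$, with $b=m\mu$ and $m\le k<m+w_m$,*
$$P(\sigma\ge k,\ d\le D_k\le d+1)\ge\frac1{Cw_m}.$$

**Proof of Theorem 3.2.** *Lower bound.* Let $b$ and $k$ be as in Lemma 3.7, and let $n\ge k$. Intersect the event in that lemma with the independent event $\{X_k>d+1\}$. On the intersection $\sigma=\tau=k$, so $L\ge\bar F(d+1)/T_k$ by (3.3). Thus
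$$\frac1nE[L;\tau=k]\ge\frac1{Cw_m(n-k+1)}.$$
Multiply by $cs_n$ and sum over $k$ and $n$. The terms $n\ge m$ of (2.8) then contribute at least $C^{-1}c\Phi(m)$. By (2.5) and Fatou's lemma, the terms $n<m$ contribute at least $(\Gamma(a)+o(1))\bar F(b)^2$. Since $\bar F(b)\sim\mu^{-\alpha}\bar F(m)$, the lower bound in (3.2) follows.

*Upper bound.* Assume $\Lambda<\infty$. We first show that
$$\sum_n ns_nH_n<\infty. \tag{3.7}$$
From $L\le1/T_\tau$ and Lemma 3.6,
$$M_n(b)\le C+\frac{C}{w_n}\sum_{n/2<k\le n}\frac n{n-k+1}\le\frac{Cn\log(n+1)}{w_n}.$$
The right side is regularly varying with positive index, so $H_n$ satisfies the same bound.

Since $U(k)\ge s_k$, we have $P(m\le N<m+w_m)=O(w_m\bar F(m)^2)$. Covering $[x,2x)$ by consecutive windows gives $P(x\le N<2x)=O(x\bar F(x)^2)$. Hence $N$ has all moments of order less than $2\alpha-1$. This implies (3.7), because
$$2-\frac1{\min(\alpha,2)}<2\alpha-1.$$
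For $\alpha\ge2$ the last inequality is clear, and for $1<\alpha<2$ the difference is $(2\alpha-1)(\alpha-1)/\alpha$.

Take $\delta$ and $\kappa$ from Lemma 3.5(b). Lemma 3.4 and the bound $L\le Cn$ give, for fixed $K$,
$$\sum_{K<n\le\kappa b}\frac{s_n}nM_n(b)\le C\bar F(b)^2\sum_{n>K}ns_nH_n+o(\bar F(b)^2).$$
By (2.5) and (3.7), the terms $n\le\kappa b$ of (2.8) therefore sum to $(\Gamma(a)+o(1))\bar F(b)^2$.

By $L\le1/T_\tau$, the other terms sum to at most $Cc\,E[h(\tau)]$, where
$$h(k)\doteq\sum_{n\ge k,\ n>\kappa b}\frac{s_n}{n-k+1}\le U(k)\le1.$$
Let $m=\lceil b/\mu\rceil$ and $\Lambda_b\doteq\sup_{j\ge\kappa b/2}\Phi(j)/\bar F(j)^2$, so that $\Lambda_b\to\Lambda$. We claim that, for large $b$, every block $B\subset[1,3m]$ of $w_m$ consecutive integers satisfies
$$\sum_{k\in B}h(k)\le Cw_m\Lambda_b\bar F(b)^2. \tag{3.8}$$

If $\min B\ge\kappa b/2$, then $B$ is covered by a bounded number of windows $[j,j+w_j)$ with $\kappa b/2\le j\le3m$. For these $j$, $w_j$ is comparable to $w_m$ and $\bar F(j)\le C\bar F(b)$. So (3.8) follows from $h\le U$.

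If $\min B<\kappa b/2$, shift $B$ to start at $\lceil\kappa b/2\rceil$. It stays inside $[1,\kappa b]$, since $w_m=o(b)$. The function $h$ is nondecreasing on that interval, so the shift does not decrease the sum. This proves (3.8).

Cover $[1,2m]$ by consecutive disjoint blocks of this kind. Lemma 3.6 and (3.8) give
$$E[h(\tau)]\le C\Lambda_b\bar F(b)^2\sum_{j\ge0}(1+j)^{-p}+e^{-m/C}.$$
The series converges, and the upper bound in (3.2) follows.

*The equivalences.* If $\Lambda<\infty$, the relative error is bounded because $\rho_b\ge\bar F(b)$. Conversely, bounded relative error and Lemma 2.1 give $E[Z_b^2]=O(\bar F(b)^2)$, so $\Lambda<\infty$. Finally, $\liminf E[Z_b^2]/\bar F(b)^2\ge\Gamma(a)$ by Fatou's lemma. Hence (3.1) is equivalent to $\Lambda=0$. ■

**Proof of Corollary 3.3.** If $E[\psi(N)]<\infty$, then $P(N\ge m)=o(1/\psi(m))$. Therefore
$$\Phi(m)\le P(N\ge m)\,\frac{1+\log w_m}{w_m}=o(\bar F(m)^2),$$
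which proves (a).

For (b), choose $1<n_1<n_2<\cdots$ so sparse that
$$\sum_i\frac{i\,(n_i+\varphi(n_i))}{\psi(n_i)}<1.$$
Set $s_{n_i}=i/\psi(n_i)$ and put the remaining mass at 1. Let $m_i=n_i-\lfloor w_{n_i}/2\rfloor$. For large $i$ the window $[m_i,m_i+w_{m_i})$ contains $[m_i,n_i]$, so
$$\Phi(m_i)\ge\frac{s_{n_i}}{w_{m_i}}\log\frac{w_{n_i}}2\ge C^{-1}\,i\,\bar F(m_i)^2.$$
Thus $\Lambda=\infty$. ■

## 4 Arbitrary schemes with a fixed count law

We now allow any count law that does not depend on $b$, and any unbiased second stage.

**Theorem 4.1** *Let $\alpha>1$, and let $N$ have any law on $\{1,2,\ldots\}$.*

*(a) A two-stage estimator with bounded relative error exists if and only if*
$$\sum_{k\ge0}\left(\frac{P(N\ge2^k)}{\bar F(2^k)}\right)^2<\infty. \tag{4.1}$$
*In that case, for every $\varepsilon>0$ there is one with $\limsup E[Z_b^2]/\rho_b^2\le1+\varepsilon$. Its second stage can be taken from the family of Section 2.1, with parameters independent of $b$.*

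*(b) An asymptotically optimal two-stage estimator exists if and only if*
$$E[N^{-1};N>x]=o(\bar F(x)^2)\qquad\text{as }x\to\infty. \tag{4.2}$$
*Its count law is necessarily $t^*$.*

The constructions need only one change to the weights. For $\eta\in(0,1)$, put
$$\pi_k=\frac{1-\eta}n\quad(k<n),\qquad \pi_n=\eta+\frac{1-\eta}n. \tag{4.3}$$
Then $L\le1/\eta$ by (3.3). This is a version of the defensive mixture idea of Hesterberg [10].

**Lemma 4.2** *Let $\alpha>1$ and $c<\infty$. Suppose that $t\ge(1-\eta)t^*$ and $\sum_{n>x}s_n^2/t_n=o(\bar F(x)^2)$. Then the scheme with count law $t$ and weights (4.3) satisfies*
$$\limsup_{b\to\infty}\frac{E[Z_b^2]}{\rho_b^2}\le\frac{a^{-\alpha}}{(1-\eta)^2}.$$

**Proof.** Take $\kappa$ from Lemma 3.5(b). Since $M_n(b)\le1/\eta$, the counts $n>\kappa b$ contribute $o(\bar F(b)^2)$ to the second moment.

For $n\le\kappa b$ and large $b$, Lemmas 3.4 and 3.5(b) give $M_n(b)\le Cn^2\bar F(b)^2$. The numbers $n^2s_n^2/t_n\le cns_n/(1-\eta)$ are summable, and the limit (2.5) is at most $a^{-\alpha}n^2/(1-\eta)$. Dominated convergence gives
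$$\limsup_{b\to\infty}\frac{E[Z_b^2]}{\bar F(b)^2}\le\frac{a^{-\alpha}c^2}{(1-\eta)^2}.$$
The claim follows from $\liminf\rho_b/\bar F(b)\ge c$. ■

**Proof of Theorem 4.1.** Let $B_k\doteq[2^k,2^{k+1})$ and $\xi_k\doteq P(N\in B_k)/\bar F(2^k)$. By Potter's bounds,
$$\xi_k\le\frac{P(N\ge2^k)}{\bar F(2^k)}\le C\sum_{j\ge0}2^{-j}\xi_{k+j}.$$
Hence (4.1) is equivalent to $\sum_k\xi_k^2<\infty$.

*Necessity in (a).* Take $b=\mu2^{k-1}$. For large $k$, the law of large numbers gives $P(S_n>b)\ge1/2$ for all $n\in B_k$. By (2.7) and Lemma 2.1,
$$P(N\in B_k)^2\le4t(B_k)E[Z_b^2]\le Ct(B_k)\bar F(2^k)^2.$$
Thus $\xi_k^2\le Ct(B_k)$, which is summable.

*Sufficiency in (a).* Condition (4.1) gives $P(N>x)=o(\bar F(x))$, so $c<\infty$. Since $\sum\xi_k^2<\infty$, there is a positive probability vector $(\omega_k)$ on $\{k:\xi_k>0\}$ with $\xi_k^2/\omega_k\to0$. (If this set is finite, take any positive probability vector on it.) For $n\in B_k$ with $\xi_k>0$, define
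$$t_n\doteq(1-\eta)t_n^*+\eta\,\omega_k\frac{s_n}{P(N\in B_k)}.$$
Then
$$\sum_{n\in B_k}\frac{s_n^2}{t_n}\le\frac{\xi_k^2}{\eta\,\omega_k}\bar F(2^k)^2=o(\bar F(2^k)^2).$$
Summing over $k$ with $2^{k+1}>x$ verifies the hypothesis of Lemma 4.2. It remains to take $a$ near 1 and $\eta$ near 0.

*Necessity in (b).* By Lemma 2.1, $P(N=n\mid S_N>b)\to t_n^*$. By (2.7), for every $K$ the terms $n\le K$ contribute at least
$$\sum_{n\le K}\frac{(t_n^*)^2}{t_n}+o(1)$$
to $E[Z_b^2]/\rho_b^2$. The full series is at least 1, with equality only if $t=t^*$. Asymptotic optimality therefore forces $t=t^*$.

It also forces the terms $n>x$ to contribute $o(\rho_b^2)$ to $E[Z_b^2]$ when $b=\mu x/2\to\infty$. For large $x$ these terms sum to at least $(c/4)E[N^{-1};N>x]$. This proves (4.2).

*Sufficiency in (b).* Condition (4.2) gives $P(N\in B_k)=o(2^k\bar F(2^k)^2)$, so $c<\infty$. Lemma 4.2 applies with $t=t^*$ for every $a$ and $\eta$. We can thus choose $(a_i,\eta_i)$ and $b_i\uparrow\infty$ so that the $i$th scheme has $E[Z_b^2]/\rho_b^2\le1+1/i$ for $b\ge b_i$. Use that scheme for $b\in[b_i,b_{i+1})$. The result is asymptotically optimal, and its count law is $t^*$ for every $b$. ■

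**Remark 4.1** Suppose that $\bar F(x)\sim x^{-\alpha}$ with $\alpha>1$, and that $s_n$ is of order $n^{-\beta-1}$. Then (4.1) means $\beta>\alpha$, and (4.2) means $\beta>2\alpha-1$. For $\alpha<\beta\le2\alpha-1$, every tolerance $\varepsilon>0$ can be met with a fixed count law, but $\varepsilon=0$ cannot. Condition (4.1) is a square-summable form of the condition $P(N>x)=o(\bar F(x))$, under which $\rho_b\sim c\bar F(b)$ is known [7].

## 5 Geometric sums in heavy traffic

A geometric count satisfies every condition above when its mean is fixed. We now let the mean grow with $b$. This is the heavy traffic regime for the waiting time in an M/G/1 queue.

Let $s_n=\lambda(1-\lambda)^{n-1}$, and define
$$b^*(\lambda)\doteq(\alpha-1)\,\mu\,\lambda^{-1}\log(1/\lambda).$$
Olvera-Cravioto, Blanchet and Glynn [15] identified this as the level where the heavy traffic approximation gives way to the heavy tail approximation.

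**Theorem 5.1** *Fix $\alpha>1$, $a\in(0,1)$ and $x>0$. Let $b=xb^*(\lambda)$ and $\lambda\to0$.*

*(a) The standard scheme satisfies*
$$\frac{E[Z_b^2]}{\rho_b^2}=\lambda^{-(\alpha-1)\chi(x)+o(1)},\qquad \chi(x)\doteq2\min\{x,1\}-\min\{x,\ 1+(1-a)x,\ 2\}.$$
*The exponent $\chi(x)$ is positive for $x<\max\{2,1/(1-a)\}$ and zero otherwise.*

*(b) Let $x\ge1$. Consider any scheme whose second stage is from the family of Section 2.1 with parameter $a$. Its count law and weights are arbitrary, and here may depend on $b$ and $\lambda$. Then*
$$\frac{E[Z_b^2]}{\rho_b^2}\ge\lambda^{-(\alpha-1)(1-2(1-a)x)+o(1)}.$$

**Proof.** Constants in this proof do not depend on $\lambda$. Put $u=\lambda^{\alpha-1}$. For fixed $z>0$,
$$(1-\lambda)^{zb/\mu}=u^{zx+o(1)},\qquad b\bar F(b)=u^{1+o(1)},\qquad \bar F(b)/\lambda=u^{1+o(1)}.$$
Call an event *negligible* if its probability is smaller than every power of $\lambda$. Let $n_0=2\lceil b/\mu\rceil$, and truncate at $y=b/\log^2b$. Then $P(\nu_{n_0}\ge j)\le u^{j+o(1)}$. The event $\{\tau>n_0\}$ is negligible by Lemma 3.6. By (3.5), for fixed $0<z'<z$,
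$$\{V_{\lfloor z'b/\mu\rfloor}\ge zb\}\ \text{ is negligible.} \tag{5.1}$$

*The probability.* Fix $\varepsilon\in(0,1)$. If $S_N>b$, then outside a negligible event either $N>(1-\varepsilon)b/\mu$ or $\nu_{n_0}\ge1$. In the other direction, the law of large numbers gives $\rho_b\ge\frac12P(N\ge(1+\varepsilon)b/\mu)$. Considering the largest of the first $\lfloor1/\lambda\rfloor$ summands gives $\rho_b\ge C^{-1}\bar F(b)/\lambda$. As $\varepsilon$ is arbitrary,
$$\rho_b=u^{\min\{x,1\}+o(1)}, \tag{5.2}$$
in agreement with the finer asymptotics of [15].

*Upper bound in (a).* Write $L_n$ for the likelihood ratio with count $n$. By (2.8), $E[Z_b^2]=E[W]$, where
$$W\doteq\sum_{n\ge\tau}(1-\lambda)^{n-1}L_n/n.$$
Fix $0<\delta<(1-a)/2$. On $\{D_\sigma\ge\delta b\}$, the third bound in (3.3) gives
$$W\le C\bar F(b)\sum_{j\ge0}(1-\lambda)^{\tau+j}\frac{\tau+j}{j+1}\le C\bar F(b)\lambda^{-1}\log(1/\lambda).$$
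This event has probability at most $P(\tau>n_0)+n_0\bar F(a\delta b)$. It therefore contributes at most $u^{2+o(1)}$.

On $\{D_\sigma<\delta b\}$ we use the first bound in (3.3), which gives
$$W\le C(1-\lambda)^\tau\log(1/\lambda).$$
The part where $\nu_{n_0}\ge2$ contributes at most $u^{2+o(1)}$. If $\nu_{n_0}=j\in\{0,1\}$, then (3.4) and (5.1) show that, outside a negligible event,
$$\tau\ge\sigma\ge\big((1-a)^j-2\delta\big)b/\mu.$$
This part contributes at most $u^{j+((1-a)^j-2\delta)x+o(1)}$. Letting $\delta\to0$ gives
$$E[Z_b^2]\le u^{\min\{x,\,1+(1-a)x,\,2\}+o(1)}. \tag{5.3}$$

*Lower bounds.* Let the weights be arbitrary, and fix $0<\varepsilon<a/3$. Jensen's inequality and the law of large numbers give
$$M_n(b)\ge1/4\qquad\text{for }n\ge(1+\varepsilon)b/\mu. \tag{5.4}$$
For $1\le k\le\varepsilon b/(2\mu)$, define
$$A_k\doteq\{S_{k-1}\le\varepsilon b,\ (a-2\varepsilon)b<X_k\le(a-\varepsilon)b\}.$$
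These events are disjoint. Markov's inequality and regular variation give $P(A_k)\ge C^{-1}\bar F(b)$.

Let $n\ge(1-a+3\varepsilon)b/\mu$. On $A_k$ none of the first $k$ steps is long, so $\ell_1\cdots\ell_k\ge1$. The remaining distance is at most $(1-a+2\varepsilon)b$. For large $b$, the remaining $n-k$ steps cover it with probability at least $1/2$. By Jensen's inequality, their conditional second moment is at least $1/4$. Summing over $k$ gives
$$M_n(b)\ge C^{-1}b\bar F(b)\qquad\text{for }n\ge(1-a+3\varepsilon)b/\mu. \tag{5.5}$$

For fixed $z>0$,
$$\sum_{zb/\mu\le n\le zb/\mu+1/\lambda}\frac{(1-\lambda)^{n-1}}n=u^{zx+o(1)}.$$
Insert (5.4) and (5.5) in (2.8), and let $\varepsilon\to0$. This gives the lower bounds $u^{x+o(1)}$ and $u^{1+(1-a)x+o(1)}$. Also $E[Z_b^2]\ge\rho_b^2\ge u^{2+o(1)}$. These match (5.3), and (a) follows from (5.2).

For an arbitrary count law, (5.5) and the Cauchy–Schwarz inequality give
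$$E[Z_b^2]\ge C^{-1}b\bar F(b)\,P\big(N\ge(1-a+3\varepsilon)b/\mu\big)^2=u^{1+2(1-a+3\varepsilon)x+o(1)}.$$
Let $\varepsilon\to0$ and use (5.2) to obtain (b). ■

**Remark 5.1** Taking $a$ close to 1 improves the limit (3.1), but delays the onset of efficiency in heavy traffic. The experiments in [6] use $a=(1+\varepsilon/2)^{-1/\alpha}$ with $\varepsilon=0.01$. For $\alpha=3/2$ this gives $1/(1-a)\approx301$. With this tuning, the relative error grows polynomially in $1/\lambda$ at every fixed multiple of $b^*(\lambda)$ up to 300. The cutoff chosen in [6] does not prevent this, since it is at least of order $\lambda^{-2}$ and the lower bounds in (a) use only counts of order $b$.

## Appendix

Here $\alpha>1$, so $\sum_j\bar F(j)<\infty$ and $w_n=o(n)$.

**Proof of Lemma 3.6.** For $n\ge2$, split $S_n-n\mu$ into centered sums of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ terms. If $S_n\in[z,z+1]$, one of them has absolute value at least $(|z-n\mu|-1)/2$. Apply (2.3) and Markov's inequality to that half, and (2.1) to the other. This gives
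$$P(z\le S_n\le z+1)\le\frac C{w_n}\Big(1+\frac{|z-n\mu|}{w_n}\Big)^{-p}. \tag{A.1}$$
Now
$$P(\tau=n+1)\le\sum_{j\ge0}\bar F(j)\,P(j\le b-S_n<j+1).$$
Let $\Delta=|b-n\mu|$. By (A.1), the terms $j\le\Delta/2$ sum to at most $Cw_n^{-1}(1+\Delta/w_n)^{-p}$. The other terms sum to at most $\min\{C/w_n,\bar F(\Delta/2)\}$. This obeys the same bound, since $\bar F(\Delta/2)\le C(1+\Delta)^{-p}$, $p>1$ and $w_n\ge1$. Consequently,
$$P(\tau=k)\le\frac C{w_k}\Big(1+\frac{|b-k\mu|}{w_k}\Big)^{-p}. \tag{A.2}$$
For $k\le2$, (A.2) follows directly from $P(\tau\le2)\le2\bar F(b/2)$.

The first claim of the lemma is immediate from (A.2). For $m/2\le k\le2m$, the second follows because $w_k$ is comparable to $w_m$. For $k<m/2$, the right side of (A.2) is at most $Cw_k^{p-1}m^{-p}\le Cw_m^{p-1}m^{-p}$, which again suffices.

Finally, $P(\tau>2m)\le P(S_{2m}\le m\mu)$. This is exponentially small by Chernoff's bound for the lower tail of a sum of non-negative variables. ■

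**Proof of Lemma 3.7.** Put $n=k-1$ and $G=\{d\le D_k\le d+1\}$. Uniformly in the allowed $k$, we have $w_n\sim w_m$ and $|b-n\mu|\le\mu w_m$. By (2.2), there is $g_0>0$, independent of $d$, such that for each fixed $d$ and all large $m$,
$$P(G)\ge g_0/w_m.$$

For $i\le n$, let $j=\lfloor(n-i)/2\rfloor$. On $G$ we have $D_i\ge d+X_{i+1}+\cdots+X_{i+j}$. So on $G$ a long step at time $i$ implies
$$G_i\doteq\{X_i>a(d+X_{i+1}+\cdots+X_{i+j})\}.$$
At least $(n-1)/2$ of the first $n$ summands do not appear in $G_i$. Applying (2.1) to their sum gives $P(G\cap G_i)\le CP(G_i)/w_m$, with $C$ independent of $d$. Each $j$ arises from at most two values of $i$. Hence
$$P(G\cap\{\sigma<k\})\le\frac{2C}{w_m}\sum_{j\ge0}E\big[\bar F(a(d+S_j))\big]. \tag{A.3}$$

At $d=0$ the series equals $E\big[\#\{j\ge0:S_j<X'/a\}\big]$, where $X'$ is an independent copy of $X_1$. This is finite, because the renewal function grows at most linearly and $\mu<\infty$. By dominated convergence the series tends to 0 as $d\to\infty$.

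Fix $d$ so that the right side of (A.3) is at most $g_0/(2w_m)$. Then $P(G\cap\{\sigma\ge k\})\ge g_0/(2w_m)$ for all large $m$. ■
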